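# A Square-Root Sparsity Barrier for Spectrally Constrained $c$-Optimal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparse a regression vector must be for $\langle c,\beta\rangle$ to be estimable at the nominal precision $(c^T\Sigma^{-1}c/n)^{1/2}$ when covariates with bounded entries are Poisson sampled from a known design. For any sparsity $s$ with $s/\sqrt n\to\infty$, we construct a pool on which the semidefinite design of Eftekhari, Banerjee and Ritov is asymptotically $c$-optimal for a single coefficient. Yet, with Gaussian noise, no estimator is uniformly $\sqrt n$-consistent under any design that obeys their upper eigenvalue constraint. When only the smallest eigenvalue is constrained and the normalized de-biasing weight has a bounded moment of order $q\in[2,\infty)$, the worst-case minimax error is of the order of the nominal one times $1+s(\log p/n)^{1-1/q}$, provided that $p\ge\max(n,s^3)$ and $s\log(p)\log^2(es)=o(n)$. Under the last condition, $p\ge n$, both eigenvalue constraints and a large enough tuning constant, the normalized remainder of their de-biased lasso has exact worst-case order $s\sqrt{\log p/n}$.

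*MSC2020:* Primary 62K05; secondary 62C20, 62J07.

## 1. Introduction

When responses are expensive and covariates are cheap, an experimenter can choose where to measure. Consider the model
$$y=\langle x,\beta\rangle+\varepsilon$$
with target $\gamma=\langle c,\beta\rangle$. A design is a distribution on the candidate points. It is $c$-optimal if its second moment matrix $\Sigma$ minimizes $c^T\Sigma^{-1}c$ (Elfving, 1952).

Eftekhari, Banerjee and Ritov (2020), henceforth EBR, carried this criterion over to $s$-sparse vectors $\beta\in\mathbb R^p$ with $n<p$ observations. They confine the eigenvalues of $\Sigma$ to a fixed interval and sample at random from the constrained minimizer. They then analyze a de-biased lasso for covariates with bounded entries, assuming $s\log^{3/2}p=o(\sqrt n)$. Our references are to the October 2020 version of their paper.

Square-root sparsity conditions go back to Zhang and Zhang (2014) and van de Geer et al. (2014), and they are necessary when $\Sigma$ is unknown (Cai and Guo, 2017). For Gaussian designs with known $\Sigma$ they disappear. Sparsity nearly linear in $n$ is then allowed, with sample splitting (Cai and Guo, 2017; see Xie and Huang, 2026, for general $c$) or without it (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). For less regular covariates, Jang, Zhang and Jun (2022) give upper bounds for bounded pools, and Voltarelli and Oliveira (2026) do so under weak tail assumptions.

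An experimenter knows the whole covariate distribution, so the square-root condition of EBR might appear to be an artifact of their estimator or their proof. We show that it is not. We are not aware of an earlier lower bound of this kind for a known, bounded and well-conditioned design in the sparse linear model.

Several ideas below are borrowed. The difficulty caused by unsampled points with known sampling probabilities is the theme of Robins and Ritov (1997). Fitting a pilot estimate with squared weights goes back at least to Rubin and van der Laan (2008). Mou, Wainwright and Bartlett (2022) prove upper and lower bounds in terms of this weighted loss for general function classes, and Lee and Ma (2024) combine it with online learning. Our second moment calculations follow Ingster, Tsybakov and Verzelen (2010) and Collier, Comminges and Tsybakov (2017). Hiding a constant shift behind a sparse vector is due to Carpentier et al. (2021) and Kotekal and Gao (2024), and we implement it by moment matching as in Cai and Low (2011).

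### 1.1. Contributions

1. We construct a pool on which no design satisfying the upper eigenvalue constraint of EBR permits uniformly $\sqrt n$-consistent estimation of $\beta_1$ when $s/\sqrt n\to\infty$ and the noise is Gaussian. The constraint costs only a factor $1+o(1)$ in nominal variance on this pool, so the design criterion gives no warning (Theorem 1).

2. Over bounded designs with a lower eigenvalue constraint only, we find the worst-case minimax rate, including its logarithmic factor, for $p\ge\max(n,s^3)$ and under condition (A4) below. It is governed by the moments of $c^T\Sigma^{-1}x$. With $q$ moments, the nominal rate is attainable exactly up to $s\asymp(n/\log p)^{1-1/q}$ (Theorem 2).

3. For the estimator of EBR, under (A1)–(A4) and with a large enough tuning constant, we remove a factor $\log p$ from their bias bound. We show that the new bound is attained at their optimal design (Theorem 3).

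### 1.2. Notation and Definitions

Limits are taken as $n\to\infty$, and $p$, $s$, $c$ and the pool may depend on $n$. Constants in $\lesssim$, $\asymp$ and $O_P$ depend only on the fixed parameters in the assumptions. Stochastic bounds are uniform over the designs, the vectors $c\neq0$ and the $s$-sparse vectors $\beta$ under consideration. We write $\mathbf 1_S$ for the indicator vector of $S$, and $f_S$ for the restriction of a vector $f$ to $S$.

### 1.3. Problem Formulation

A design is a probability vector $w$ on a finite pool $(x_i)_1^N\subset\mathbb R^p$, and $\Sigma=\sum_i w_ix_ix_i^T$. Under Poisson sampling we draw $K\sim\mathrm{Poisson}(n)$ independent points $X_t\sim w$ and observe $y_t=\langle X_t,\beta\rangle+\varepsilon_t$. The errors are i.i.d. from a fixed law, are independent of the covariates, and satisfy $\mathbf Ee^{u\varepsilon}\le e^{\sigma^2u^2/2}$ for all $u$. "Gaussian noise" means $N(0,\sigma^2)$. In the lower bounds an estimator may use $w$, $s$ and $\sigma$.

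We use the following conditions, with fixed positive constants.

- **(A1)** $\|x_i\|_\infty\le M$ for all $i$.
- **(A2)** $\Sigma\succeq\lambda_\star I$.
- **(A3)** $\Sigma\preceq\lambda^\star I$.
- **(A4)** $p\ge n$ and $s\log(p)\log^2(es)=o(n)$.

Problem P2 of EBR minimizes $v:=c^T\Sigma^{-1}c$ subject to (A2) and (A3). For $X\sim w$, define the de-biasing weight, its moments and the associated linear term by
$$a(x)=\frac{c^T\Sigma^{-1}x}{\sqrt v},\qquad A_q=(\mathbf E|a(X)|^q)^{1/q},\qquad L_n=\frac1{\sqrt n}\sum_{t=1}^K a(X_t)\varepsilon_t .$$
We always have $A_2=1$. By the Lindeberg theorem, $L_n\to_d N(0,\mathbf E\varepsilon^2)$ if $A_q$ is bounded for some $q>2$, or if $A_\infty=o(\sqrt n)$.

## 2. Limits of Inference under a Known Design

Our first result covers all designs that satisfy (A3) and all estimators.

**Theorem 1.** *Fix $0<\lambda_\star<1<\lambda^\star$. Let $\sqrt n\le s\le n$, $0<\eta=\eta_n\to0$ and $c=\mathrm e_1$, and let the noise be Gaussian. There is a pool with $n<p\lesssim n$, $N=2(p-1)$ and $M=2$ for which the following hold for all large $n$.*

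- *(Nominal Optimality) Every nonsingular design has $v\ge1$. The uniform design is feasible for P2. It has $v=1+\eta^2$ and $A_q-1\lesssim\eta n^{1/2-1/q}$ for $2\le q\le\infty$.*
- *(Lower Bound) There is $\kappa_0>0$, depending only on $\lambda^\star$, such that every design satisfying (A3) and every estimator $\hat\gamma$ obey*
$$\sup_{\|\beta\|_0\le s}\mathbf P_\beta\left(\sqrt n\,|\hat\gamma-\beta_1|\ge\kappa_0\sigma\eta\max\left\{\Big(\frac s{\sqrt n}\Big)^{1/2},\frac s{\sqrt{n\log n}}\right\}\right)\ge\frac13 .$$
- *(Repair) Some design within total variation distance $\eta/\sqrt n$ of the uniform design satisfies (A2), $v\le1+\eta^2$ and $A_\infty\le2$.*

Before stating the general rate we describe an estimator that attains it. Suppose that $A_q\le A$, and put
$$\rho_n=s\Big(\frac{\log p}n\Big)^{1-1/q},\qquad \tau=A\Big(\frac n{\log p}\Big)^{1/q},\qquad \alpha(x)=\min\{|a(x)|,\tau\}.$$
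A pilot estimate is computed from $2n_1$ observations, where $n_1=\lfloor K/4\rfloor$.

The first $n_1$ observations give the unweighted lasso $\check\beta$, with loss $(2n_1)^{-1}\sum_t(y_t-X_t^Tb)^2$ and tuning parameter $\lambda_1=4M\sigma\sqrt{\log p/n_1}$. Set $R=24s\lambda_1/\lambda_\star$.

The next $n_1$ observations are used for one pass of the exponentiated gradient algorithm (Kivinen and Warmuth, 1997). Let $\theta_t$ be the average of the $2p$ vectors $b=\pm R\mathrm e_j$ with weights proportional to $\exp(-\omega\sum_{l<t}G_l^Tb)$, where
$$G_t=\alpha(X_t)^2\big(X_t^T(\check\beta+\theta_t)-y_t\big)X_t,\qquad \omega=\frac{\rho_n\wedge1}{R^2M^2\tau^2}.$$
The pilot is $\tilde\beta=\check\beta+n_1^{-1}\sum_t\theta_t$.

Split the sample into two halves, and let $\tilde\beta^{(t)}$ be the pilot computed from the half that does not contain observation $t$. Define
$$\tilde\gamma=\frac1K\sum_{t=1}^K\Big\{c^T\tilde\beta^{(t)}+c^T\Sigma^{-1}X_t\big(y_t-X_t^T\tilde\beta^{(t)}\big)\Big\}.$$

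**Theorem 2.** *Fix $q\in[2,\infty]$ and assume (A4).*

- *(Upper Bound) If (A1) and (A2) hold and $A_q\le A$, then*
$$\sqrt{n/v}\,(\tilde\gamma-\gamma)=L_n+O_P(\sqrt{\rho_n}+\rho_n).$$
- *(Lower Bound) Let $q<\infty$, $s\ge2$, $p\ge s^3$ and $c=\mathrm e_1$, and let the noise be Gaussian. For large $n$ there is a design with $M=2$, $\lambda_\star=1/5$, $A_q\le2\sqrt q$ and $1\le v\le5/4$ under which every estimator obeys*
$$\sup_{\|\beta\|_0\le s}\mathbf P_\beta\Big(\sqrt{n/v}\,|\hat\gamma-\beta_1|\ge\kappa_1\sigma\rho_n\Big)\ge\frac9{10}.$$
*Here $\kappa_1>0$ is an absolute constant. If $q>2$, this design is asymptotically $c$-optimal on its pool.*

**Discussion.**

1. Suppose that $s/\sqrt n\to\infty$, and take $\eta=(\sqrt n/s)^{1/4}$ in Theorem 1. Every solution of P2 then has nominal efficiency tending to one, while the minimax value of $\sqrt n|\hat\gamma-\beta_1|$ diverges. Values $s>n$ are only harder. Thus no change of estimator can extend the theorem of EBR beyond $s\asymp\sqrt n$ under its own hypotheses.

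2. This failure does not come from the linear term. The uniform design has $A_\infty=o(\sqrt n)$, so $L_n$ is asymptotically normal. The repaired design changes only $o(\sqrt n)$ observations on average. Under it, Theorem 2 with $q=\infty$ gives $\sqrt n(\tilde\gamma-\beta_1)\to_dN(0,\sigma^2)$ whenever (A4) holds.

3. In the example of Theorem 2, comparing the two points $\pm\sigma\mathrm e_1/\sqrt n$ gives the usual lower bound of order $n^{-1/2}$. Hence the worst-case minimax rate, in probability, is $\sigma\sqrt{v/n}\,(1+\rho_n)$.

4. That example has largest eigenvalue of order $p/n$. For $q>2$, taking $\eta=n^{1/q-1/2}$ in Theorem 1 gives a design that satisfies (A3), has bounded $A_q$, and has normalized minimax error at least of order $sn^{1/q-1}/\sqrt{\log n}$. So (A3) does not change the exponent $1-1/q$.

The next proposition shows that the upper constraint is what allows heavy-tailed weights at the optimum. It is a variant of the equivalence theorem of Kiefer and Wolfowitz (1960).

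**Proposition 1.** *Suppose that some design on the pool has smallest eigenvalue at least $\lambda_0>\lambda_\star$. Let $w$ minimize $v$ subject to (A2) alone, or let $w$ solve P2 with $\lambda_{\max}(\Sigma)<\lambda^\star$. Then $A_\infty^2\le\lambda_0/(\lambda_0-\lambda_\star)$.*

For a fixed $\lambda_0$, and under (A1), such designs attain their nominal variance throughout the range (A4), by Theorem 2.

## 3. Application to the De-biased Lasso

Let $\hat\Sigma=n^{-1}\sum_tX_tX_t^T$ and $\widehat W_j=\hat\Sigma_{jj}^{1/2}$. The estimator of EBR uses no sample splitting:
$$\hat\beta\in\arg\min_b\Big\{\frac1{2n}\sum_t(y_t-X_t^Tb)^2+\lambda\sum_j\widehat W_j|b_j|\Big\},$$
$$\hat\gamma=c^T\hat\beta+\frac1n\sum_tc^T\Sigma^{-1}X_t(y_t-X_t^T\hat\beta).$$
Define $b_n$ by $\sqrt{n/v}\,(\hat\gamma-\gamma)=L_n+b_n$. The bound stated by EBR is $b_n=O_P(s\log^{3/2}p/\sqrt n)$.

**Theorem 3.** *Assume (A4), and let $\lambda=\kappa\sigma\sqrt{\log p/n}$ with a fixed $\kappa\ge24M/\sqrt{\lambda_\star}$.*

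- *(Bias Bound) Under (A1)–(A3), $b_n=O_P(s\sqrt{\log p/n})$.*
- *(Sharpness) Fix $0<\lambda_\star<1<\lambda^\star$. Let $p$ and $s$ be powers of two, with $s\to\infty$. There are a pool of $N=p$ sign vectors, a vector $c$ and an $s$-sparse $\beta$ such that, for every solution of P2,*
$$b_n=\frac{s\lambda}{\lambda^\star}\,(U_n+o_P(1)),\qquad (L_n,U_n)\to_dN(0,\mathbf E\varepsilon^2)\otimes N(0,1).$$

Thus $s^2\log p=o(n)$ is the exact condition for the remainder to vanish uniformly. If $s\lambda\to t\in(0,\infty)$ in the example, the limiting variance is inflated by $(t/\lambda^\star)^2$, and the nominal intervals undercover.

**Remark 1.** Normality of $L_n$ needs a condition beyond (A1)–(A3), although the 2020 statement of EBR's theorem has none. For the uniform design on the rows of a Hadamard matrix, with $c=x_1$ and $p/n\to\infty$, we have $L_n=0$ with probability tending to one. We do not use that theorem.

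## 4. Discussion and Future Work

For bounded covariates, knowing the design distribution does not remove the square-root barrier. The relevant property is the tail of the de-biasing weight, which the experimenter can compute before taking any measurement. Proposition 1 suggests dropping the upper constraint from P2 and estimating with $\tilde\gamma$.

One gap remains. Under (A3), we determine the threshold for the best estimator only up to logarithms. It lies between $\sqrt{n/\log p}$ and $\sqrt n$ for $q=2$. For $2<q<\infty$ it lies between $(n/\log p)^{1-1/q}$ and $n^{1-1/q}\sqrt{\log n}$. Our estimator also uses an upper bound on $s$, and we have not studied adaptation.

## 5. Proofs

We first record the concentration result that we use.

**Theorem 4** (Brugiapaglia et al., 2021, Theorem 1.1). *There are absolute constants $\delta_0,C_0,C_1>0$ with the following property. Let $X_1,\dots,X_m$ be i.i.d. copies of $X\in\mathbb R^p$, where $\|X\|_\infty\le M$. Let $\mathcal T\subset\{f:\|f\|_1\le\sqrt r\}$ and $0<\delta<\delta_0$, and assume $m\ge C_0M^2\delta^{-2}r\log(ep)\log^2(rM^2/\delta)$. Then, with probability at least $1-2e^{-\delta^2m/(rM^2)}$,*
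$$\sup_{f\in\mathcal T}\Big|\frac1m\sum_t(X_t^Tf)^2-\mathbf E(X^Tf)^2\Big|\le C_1\delta\Big(1+\sup_{f\in\mathcal T}\mathbf E(X^Tf)^2\Big).$$

Apply this to $\mathcal T=\{f:f^T\Sigma f=1,\ \|f\|_1\le C\sqrt{s/\lambda_\star}\}$ with a small fixed $\delta$. Under (A1), (A2) and (A4), for any fixed $C$ and $m\asymp n$, we obtain with probability $1-o(1)$ that
$$\frac1m\sum_t(X_t^Tf)^2\ge\frac{\lambda_\star}2\|f\|_2^2\quad\text{whenever }\|f\|_1\le C\sqrt s\|f\|_2.\tag{1}$$

We also use Hoeffding's (1963) comparison. A convex function of a sum sampled without replacement has expectation at most that of the sum sampled with replacement. In particular, the overlap $r$ of two independent uniform $s'$-subsets of a $k$-set satisfies
$$\mathbf Ee^{ur}\le\exp\{(s'^2/k)(e^u-1)\}.\tag{2}$$

Both minimax lower bounds use the following device, which turns a dense functional into a single coefficient.

**Lemma 1.** *Let $x'\in\mathbb R^{p-1}$ have second moment matrix $\Sigma'\succ0$, and let $g$ be an independent uniform sign. Fix $d\in\mathbb R^{p-1}$ with $\eta^2:=d^T\Sigma'^{-1}d<1$. Then the design $x=(g,\,x'-gd)$, with $c=\mathrm e_1$, satisfies*
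$$v=1+\eta^2,\qquad \sqrt v\,a(x)=g+d^T\Sigma'^{-1}x',$$
$$(1-\eta)^2\operatorname{diag}(1,\Sigma')\preceq\Sigma\preceq(1+\eta)^2\operatorname{diag}(1,\Sigma').$$
*Every nonsingular design on the same pool has $v\ge1$. If $\beta=(d^T\beta',\beta')$, then $x^T\beta=x'^T\beta'$.*

*Proof.* For $\beta=(\beta_1,\beta')$ we have $x^T\beta=g(\beta_1-d^T\beta')+x'^T\beta'$. This gives the last claim, and also
$$\beta^T\Sigma\beta=(\beta_1-d^T\beta')^2+\beta'^T\Sigma'\beta'.$$
The matrix inequalities follow from the triangle inequality and $|d^T\beta'|\le\eta(\beta'^T\Sigma'\beta')^{1/2}$. The vector $u=(1+\eta^2,\Sigma'^{-1}d)$ satisfies $x^Tu=g+d^T\Sigma'^{-1}x'$. Hence $\Sigma u=\mathbf E[x\,x^Tu]=\mathrm e_1$, which gives $v$ and $a$. Finally, every design has $\Sigma_{11}=1$, so $(\Sigma^{-1})_{11}\ge1$. ∎

### Proof of Theorem 1

**Part 1. (Nominal Optimality and Repair)** Let $k$ be the power of two in $[40\lambda^\star n,80\lambda^\star n)$. Let $h_1=\mathbf 1,h_2,\dots,h_k$ be the rows of the Sylvester–Hadamard matrix of order $k$. Put $p=k+1$ and $d=\eta\mathbf 1/\sqrt k$. The pool consists of the $2k$ points $(g,h_i-gd)$ with $g=\pm1$.

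Under the uniform design, $\Sigma'=I$ and $d^Tx'=\eta\sqrt k\,\mathbf 1\{x'=h_1\}$. Lemma 1 gives feasibility, $v=1+\eta^2$ and $A_q\le1+\eta k^{1/2-1/q}$.

For the repair, give $h_1$ mass $1/k+\eta/\sqrt k$ and spread the rest equally over the other rows. Now $\Sigma'$ has eigenvalue $1+\eta\sqrt k$ on $\mathbf 1$ and eigenvalue $1-o(1)$ on its orthogonal complement. Thus $d^T\Sigma'^{-1}d\le\eta^2$ and $|d^T\Sigma'^{-1}x'|\le1$, and Lemma 1 applies again.

**Part 2. (Reduction)** Let $w$ satisfy (A3), and let $\pi_i$ be the mass of the two points built from $h_i$. Testing (A3) on the vector $(d^Th_i,h_i)$ gives $k^2\pi_i\le\lambda^\star(1+\eta^2)k$. Hence $n\pi_i\le1/20$.

We use only parameters of the form $(d^T\beta',\beta')$. By Lemma 1, the data can then be simulated from a reference experiment in which each $h_i^T\beta'$ is observed with noise an independent $\mathrm{Poisson}(1/20)$ number of times. The simulation thins the observations and attaches the signs $g$, and it does not involve $\beta$.

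In the reference experiment, $h_1$ is observed with probability less than $1/20$. Call the experiment without $h_1$ *reduced*. Suppose that two priors put mass $1-o(1)$ on $s$-sparse vectors with $\beta_1\le\gamma_0$ and $\beta_1\ge\gamma_0+2\Delta$, respectively. Suppose also that their mixtures in the reduced experiment are within $1/5$ in total variation. Then the full mixtures are within $1/4$. So every estimator errs by at least $\Delta$, for some $s$-sparse $\beta$, with probability at least $3/8-o(1)$. We give one pair of priors for each term in the maximum.

**Part 3. (The First Term)** Put $s'=s-1$ and $t^2=\xi\sigma^2/(s'\sqrt k)$. Here $\xi\le1/100$ is a constant depending only on $\lambda^\star$, small enough that $u:=\xi\sqrt k/(20s')\le1$. For a uniform $s'$-subset $S$ of $\{1,\dots,k\}$, let $f_i(S)=t\,h_i^T\mathbf 1_S/\sigma$.

The rows $h_i$ with $i\ge2$ are balanced, so Hoeffding's comparison gives $\mathbf E(h_i^T\mathbf 1_S)^4\le3s'^2$. By Markov's inequality, the event
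$$\mathcal G=\Big\{\sum_{i\ge2}f_i(S)^4\le300\xi^2\Big\}$$
has probability at least $0.99$. On $\mathcal G$, each $|f_i(S)|$ with $i\ge2$ is at most one.

Compare $\beta'=0$ with $\beta'=t\mathbf 1_S$, where $S$ is conditioned on $\mathcal G$. For an independent copy $S'$, the reduced experiment has
$$1+\chi^2=\mathbf E\Big[\exp\Big\{\frac1{20}\sum_{i\ge2}\big(e^{f_i(S)f_i(S')}-1\big)\Big\}\,\Big|\,S,S'\in\mathcal G\Big].$$
Let $r=|S\cap S'|$. Orthogonality gives $\frac1{20}\sum_{i\ge2}f_i(S)f_i(S')=u(r-s'^2/k)$. Use $e^z-1\le z+z^2$ for $|z|\le1$, the Cauchy–Schwarz inequality and (2) to obtain
$$1+\chi^2\le0.99^{-2}e^{15\xi^2}\,\mathbf Ee^{u(r-s'^2/k)}\le0.99^{-2}\exp\{15\xi^2+\xi^2/400\}\le1.03 .$$
The total variation distance is therefore below $1/5$. Under the second prior, $\beta_1=\eta ts'/\sqrt k$, so $\sqrt n\,\beta_1\asymp\sigma\eta(s/\sqrt n)^{1/2}$.

**Part 4. (The Second Term)** Put
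$$D=\lceil2\log_2k\rceil,\qquad B=\sqrt{D/(4e)},\qquad \mu=\frac{sB}{4kD}\le\frac B2 .$$
By Bernstein's inequality for polynomials, every $P$ of degree at most $D$ satisfies
$$|P(\mu)-P(-\mu)|\le\frac{4\mu D}B\max_{[-B,B]}|P|=\frac sk\max_{[-B,B]}|P| .$$
The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[-B,B]$, of norm at most $s/k$, with $\int P\,d\nu=P(\mu)-P(-\mu)$ for all such $P$. Taking $P=1$ shows that its positive and negative parts $\nu_\pm$ have equal mass, at most $s/(2k)$.

Normalize $\delta_\mu+\nu_-$ and $\delta_{-\mu}+\nu_+$ to probability measures $F_+$ and $F_-$. They have the same first $D$ moments, and $F_\pm$ puts mass at most $s/(2k)$ outside $\{\pm\mu\}$. Expand the shifted Gaussian density in Hermite polynomials, whose $L^1$ norms under $N(0,1)$ are at most $\sqrt{l!}$. This gives
$$\mathrm{TV}\big(F_+*N(0,1),F_-*N(0,1)\big)\le\sum_{l>D}\frac{B^l}{\sqrt{l!}}\le\sum_{l>D}2^{-l}\le k^{-2}.\tag{3}$$

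Let $V_1,\dots,V_k$ be i.i.d. from $F_\pm$, and set $\beta'=\sigma k^{-1/2}(V\mp\mu\mathbf 1)$. Then $\|\beta'\|_0\le s-1$ with probability $1-o(1)$. Since $h_i\perp\mathbf 1$ for $i\ge2$, the responses in the reduced experiment have means $\sigma k^{-1/2}h_i^TV$ under both priors.

Condition on the sampled rows. Their number $K'$ is at most $k$ with probability $1-o(1)$. Change the law of the $V_j$ from $F_+$ to $F_-$ one coordinate at a time. Given the other coordinates, the data have a sufficient statistic for $V_j$ with law $N(V_j,k/K')$, and $k/K'\ge1$. By (3), each change costs at most $k^{-2}$ in total variation. The two mixtures are thus within $o(1)$.

Finally, $\beta_1=\eta\sigma(k^{-1}\sum_jV_j\mp\mu)$. Its two prior means differ by $2\eta\sigma\mu$. Its prior standard deviation is at most $\eta\sigma B\sqrt{2s}/k$, which is $o(\eta\sigma\mu)$ because $D=o(\sqrt s)$. We may therefore take $\Delta=\eta\sigma\mu/2$, and $\sqrt n\,\Delta\asymp\sigma\eta s/\sqrt{n\log n}$. ∎

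### Proof of Theorem 2

**Part 1. (Upper Bound)** Condition on $K\in[n/2,2n]$. Let $S$ be the support of $\beta$, and put $\theta^*=\beta-\check\beta$.

With probability at least $1-2/p$, we have $\|n_1^{-1}\sum_t\varepsilon_tX_t\|_\infty\le\lambda_1/2$. The basic inequality for the lasso then reads
$$\frac1{n_1}\sum_t(X_t^T\theta^*)^2\le3\lambda_1\|\theta^*_S\|_1-\lambda_1\|\theta^*_{S^c}\|_1 .$$
Hence $\|\theta^*\|_1\le4\sqrt s\|\theta^*\|_2$. By (1), $\|\theta^*\|_2\le6\lambda_1\sqrt s/\lambda_\star$, and so $\|\theta^*\|_1\le R$, with probability $1-o(1)$. Condition on such a $\check\beta$.

Apply Hoeffding's lemma to each update of the exponential weights and telescope. This gives the standard deterministic inequality
$$\sum_tG_t^T(\theta_t-\theta^*)\le\frac{\log(2p)}\omega+\frac{\omega R^2}2\sum_t\|G_t\|_\infty^2 .$$
Let $Q(\theta)=\mathbf E[\alpha(X)^2(X^T(\theta-\theta^*))^2]$. Given the past, $G_t^T(\theta_t-\theta^*)$ has mean $Q(\theta_t)$. Since $\alpha\le\tau$ and $\mathbf E\alpha^2\le1$, the conditional mean of $\|G_t\|_\infty^2$ is at most $M^2\tau^2(Q(\theta_t)+\sigma^2)$.

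Write $\bar\theta=n_1^{-1}\sum_t\theta_t$. Take expectations, use $\omega R^2M^2\tau^2=\rho_n\wedge1$, and apply Jensen's inequality:
$$\mathbf EQ(\bar\theta)\le\frac{2R^2M^2\tau^2\log(2p)}{n_1(\rho_n\wedge1)}+\sigma^2(\rho_n\wedge1)\lesssim\rho_n+\rho_n^2 .$$
The last step uses $R^2\tau^2\log p/n\asymp\rho_n^2$.

The pilot error $\delta=\tilde\beta-\beta=\bar\theta-\theta^*$ has $\|\delta\|_1\le2R$. For $q<\infty$, the truncated part therefore satisfies
$$\mathbf E_X\big[(a^2-\alpha^2)(X^T\delta)^2\big]\le4M^2R^2A^q\tau^{2-q}=4M^2R^2\tau^2\frac{\log p}n\lesssim\rho_n^2 .$$
For $q=\infty$ it vanishes. Consequently,
$$\mathbf E_X\big[a(X)^2(X^T\delta)^2\big]=O_P(\rho_n+\rho_n^2).\tag{4}$$

Put $\delta^{(t)}=\tilde\beta^{(t)}-\beta$. Since $\mathbf E[a(X)X]=c/\sqrt v$,
$$\sqrt{n/v}\,(\tilde\gamma-\gamma)=\frac nKL_n-\frac{\sqrt n}K\sum_t\big(a(X_t)X_t-\mathbf E[a(X)X]\big)^T\delta^{(t)} .$$
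Within each half the summands are independent and centered given the pilot, and their variance is bounded by (4). Also $(n/K-1)L_n=O_P(n^{-1/2})=O_P(\sqrt{\rho_n})$. This proves the upper bound.

**Part 2. (Construction)** Put $m=\lfloor\frac1{10}\log_2p\rfloor$ and $b=\lfloor(p-1)/2^m\rfloor$. For large $n$ we have $b\ge p^{9/10}/2$ and $p':=2^mb\ge p/2$.

Choose disjoint sets $B_z\subset\{1,\dots,p-1\}$ of size $b$, indexed by $z\in\{\pm1\}^m$. For $i\le m$, let $r_i$ equal $z_i$ on $B_z$ and zero outside these sets. The vectors $r_i$ are orthogonal, with squared norm $p'$.

Let $x'$ equal each $r_i$ with probability $1/n$, and call these draws *rare*. With the remaining probability, $x'$ is a *common* draw, uniform on $\{\pm1\}^{p-1}$. We may reveal the type of each draw to the statistician. Apply Lemma 1 with
$$d=\frac{\eta_0}{\sqrt{nm}}\sum_{i=1}^mr_i,\qquad \eta_0=\frac12\Big(\frac mn\Big)^{1/2-1/q}.$$
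Here $\Sigma'=(1-m/n)I+n^{-1}\sum_ir_ir_i^T$, and $d$ is an eigenvector with eigenvalue at least $p'/n$. It follows that
$$d^T\Sigma'^{-1}d\le\eta_0^2\le\frac14,\qquad |d^T\Sigma'^{-1}r_i|\le\frac12\Big(\frac nm\Big)^{1/q},\qquad \|\Sigma'^{-1}d\|_2^2\le\frac12 .$$
Also $\|d\|_\infty\le1$ and $m/n\to0$. Lemma 1 gives $M=2$, $\lambda_\star=1/5$ and $1\le v\le1+\eta_0^2$. In particular, $v\to1$ when $q>2$.

Rare draws have total probability $m/n$, and Khintchine's inequality applies to the common draws. Hence $A_q\le1+\frac12+\sqrt{q/2}\le2\sqrt q$.

**Part 3. (Lower Bound)** Draw $z$ uniformly, and then a uniform subset $S\subset B_z$ of size $s-1$. Put $\beta'=t\mathbf 1_S$ with $t^2=\sigma^2\log p/(20n)$, and let $\beta=(d^T\beta',\beta')$. Then
$$r_i^T\beta'=(s-1)t\,z_i,\qquad \beta_1=\frac{\eta_0(s-1)t}{\sqrt{nm}}\sum_{i=1}^mz_i .$$
The signs $g$ carry no information. Given $z$, the rare and common observations are independent. We show that the common ones reveal almost nothing about $z$.

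A common response has the same marginal density $f$ for every $S$. Let $\mathbf P_0$ be the law under which $x'$ is uniform and $y\sim f$ is independent of $x'$. Let $\ell_S$ be the likelihood ratio of one common observation with respect to $\mathbf P_0$.

For two supports with overlap $r$, put $U=t\sum_{j\in S\cap S'}x'_j$, and let $U'$ be an independent copy. Under $\mathbf P_0$, given $(y,U)$, the ratios $\ell_S$ and $\ell_{S'}$ are independent with the same mean $f(y\mid U)/f(y)$. Here $f(\cdot\mid U)$ is the conditional density of the response under $\beta'=t\mathbf 1_S$. Joint convexity of the $\chi^2$ divergence gives
$$\mathbf E_0\ell_S\ell_{S'}=1+\mathbf E\,\chi^2\big(f(\cdot\mid U)\,\|\,f\big)\le\mathbf Ee^{(U-U')^2/\sigma^2}\le\Big(1-\frac{4rt^2}{\sigma^2}\Big)^{-1/2}\le1+\frac{4rt^2}{\sigma^2}.$$
The last two steps use that $U-U'$ is sub-Gaussian with variance proxy $2rt^2$, and that $st^2\to0$.

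For the whole Poisson sample of common draws, the corresponding expectation is at most $\exp(4nrt^2/\sigma^2)=p^{r/5}$. By (2), the mixture over $S$ satisfies, for every $z$,
$$1+\chi^2\le\exp(s^2p^{1/5}/b)\le\exp(2p^{-1/30})\to1 .$$
At a cost of $o(1)$ in total variation, we may thus replace the common observations by a sample from $\mathbf P_0$.

The data now depend on $z$ only through those $z_i$ for which $r_i$ was drawn. The number $J$ of undrawn indices is $\mathrm{Binomial}(m,e^{-1})$, so $J\ge m/3$ with probability $1-o(1)$. Given the data and the other signs, these $J$ signs are uniform.

Their sum lies on a lattice of spacing two and has atoms of mass at most $J^{-1/2}$. So it falls within $\sqrt m/20$ of a prescribed value with probability at most
$$(\sqrt m/20+1)\sqrt{3/m}\to\sqrt3/20<1/10.$$
For large $n$, every estimator therefore satisfies $\sqrt n|\hat\gamma-\beta_1|>\eta_0(s-1)t/20$ with probability at least $9/10$ under the prior. The right side is at least an absolute constant times $\sigma\rho_n$, and $v\le5/4$. ∎

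### Proof of Proposition 1

Let $w^0$ be the given design and put $\vartheta=\lambda_\star/\lambda_0$. For each $i$, the design $(1-\vartheta)\delta_{x_i}+\vartheta w^0$ satisfies (A2). Call its second moment matrix $\Sigma_i$. A small move from $w$ toward this design is feasible under either hypothesis.

With $u=\Sigma^{-1}c$, the derivative of $v$ along the move is $v-u^T\Sigma_iu$, which must be nonnegative. Hence $(1-\vartheta)(u^Tx_i)^2\le u^T\Sigma_iu\le v$. ∎

### Proof of Theorem 3

We use two bounds for centered Poisson sums. If $|f_j|\le F$ and $Y_j=n^{-1/2}(\sum_tf_j(X_t)-n\mathbf Ef_j)$, then
$$\mathbf EY_j^2=\mathbf Ef_j^2,\qquad \mathbf E\max_{j\le p}|Y_j|\le2\sqrt{\log(2p)\,\mathbf EF^2}.\tag{5}$$
For the second bound, subtract an independent copy. The difference is a randomly signed sum over a Poisson sample of mean size $2n$, and the sub-Gaussian maximal inequality applies conditionally on that sample.

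**Part 1. (Bias Bound)** Put $Z=n^{-1/2}(\sum_ta(X_t)X_t-nc/\sqrt v)$, so that $b_n=-Z^T(\hat\beta-\beta)$. Let $W_j=\Sigma_{jj}^{1/2}\in[\sqrt{\lambda_\star},M]$, and let $\bar\delta$ minimize
$$\tfrac12\delta^T\Sigma\delta+\lambda\sum_jW_j|\beta_j+\delta_j| .$$
Then $-(\Sigma\bar\delta)_j=\lambda W_jz_j$, where $z_j$ is a subgradient of $|\cdot|$ at $\beta_j+\bar\delta_j$. Multiplying by $\bar\delta_j$ and summing gives $\bar\delta^T\Sigma\bar\delta\le\lambda M\sqrt s\|\bar\delta\|_2$. By (A2) and (A3), both $\|\bar\delta\|_2$ and $\|\Sigma\bar\delta\|_2$ are $O(\lambda\sqrt s)$.

The deterministic set $T=\operatorname{supp}(\beta)\cup\{j:|z_j|>1/4\}$ therefore has size $O(s)$. It contains the support of $\bar\delta$, so $\|\bar\delta\|_1\lesssim s\lambda$.

Write $e=\hat\beta-\beta-\bar\delta$, and let $\hat z$ be the subgradient vector at $\hat\beta$. Subtracting the two optimality conditions gives
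$$(\hat\Sigma e)_j+\lambda(\widehat W_j\hat z_j-W_jz_j)=\zeta_j,\qquad \zeta:=\frac1n\sum_t\varepsilon_tX_t-(\hat\Sigma-\Sigma)\bar\delta .$$
With probability $1-o(1)$, the first term of $\zeta$ has supremum norm at most $3M\sigma\sqrt{\log p/n}\le\lambda\sqrt{\lambda_\star}/8$. By (5) and (A4), the second term has supremum norm $O_P(\lambda\sqrt{s\log p/n})=o_P(\lambda)$, and $\max_j|\widehat W_j-W_j|=o_P(1)$. So, with probability $1-o(1)$, we have $|\zeta_j|\le\lambda W_j/4$ and $\widehat W_j\ge3W_j/4$ for all $j$.

Multiply the $j$th equation by $e_j$ and sum. On $T$, use $e_j(\hat z_j-z_j)\ge0$. Off $T$, use $e_j\hat z_j=|e_j|$ and $|z_j|\le1/4$. The result is
$$e^T\hat\Sigma e+\frac{\lambda\sqrt{\lambda_\star}}4\|e_{T^c}\|_1\le\Delta\|e\|_2,\qquad \Delta:=\|\zeta_T\|_2+\lambda\|(\widehat W-W)_T\|_2 .$$
Computing second moments gives
$$\varrho:=\frac{\Delta}{\lambda\sqrt s}=O_P\Big(\frac1{\sqrt{\log p}}+\sqrt{\frac sn}\Big)=o_P(1).$$
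Thus, with probability $1-o(1)$, $e$ lies in the cone of (1) for a fixed $C$. It follows that $\|e\|_2\lesssim\Delta$ and $\|e_{T^c}\|_1\lesssim\Delta^2/\lambda$.

By (5), $\|Z_T\|_2=O_P(\sqrt s)$ and $\|Z\|_\infty=O_P(\sqrt{\log p})$. Therefore
$$|Z^Te|=s\lambda\cdot O_P\big(\varrho+\varrho^2\sqrt{\log p}\big)=o_P(s\lambda),$$
and hence
$$b_n=-Z^T\bar\delta+o_P(s\lambda).\tag{6}$$
Finally, $Z^T\bar\delta$ is centered, with variance $\mathbf E[a^2(X^T\bar\delta)^2]\le M^2\|\bar\delta\|_1^2\lesssim s^2\lambda^2$.

**Part 2. (Sharpness)** Let the pool consist of the rows of $H_s\otimes H_{p/s}$, a Kronecker product of Sylvester–Hadamard matrices. Let $S$ be the set of the $s$ columns whose second factor is the all-ones column. Take $c=\mathbf 1_S$ and $\beta=\sigma\mathbf 1_S$.

We have $c^Tx_i=s$ on a set $\mathcal R$ of $p/s$ rows, and $c^Tx_i=0$ elsewhere. For any design, $x_i$ is an eigenvector of $\Sigma$ with eigenvalue $pw_i$. Thus
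$$v=\frac{s^2}{p}\sum_{i\in\mathcal R}\frac1{pw_i}.$$
For large $s$, it is feasible to set $pw_i=\lambda^\star$ on $\mathcal R$ and to spread the remaining mass equally. So every solution of P2 has $pw_i=\lambda^\star$ on $\mathcal R$. It follows that
$$\Sigma c=\lambda^\star c,\qquad v=s/\lambda^\star,\qquad a(x_i)=\sqrt{s/\lambda^\star}\,\mathbf 1\{i\in\mathcal R\}.$$

Here $W_j=1$, and $\lambda<\sigma$ for large $n$. Hence $\bar\delta=-\lambda c/\lambda^\star$ satisfies the optimality condition with $z=c$.

The number $K_{\mathcal R}$ of draws from $\mathcal R$ is Poisson with mean $n_{\mathcal R}=n\lambda^\star/s\to\infty$. Direct substitution gives
$$-Z^T\bar\delta=\frac{s\lambda}{\lambda^\star}U_n,\qquad U_n=\frac{K_{\mathcal R}-n_{\mathcal R}}{\sqrt{n_{\mathcal R}}}.$$
Moreover, $L_n$ is $n_{\mathcal R}^{-1/2}$ times a sum of $K_{\mathcal R}$ errors. The central limit theorem, applied conditionally on $K_{\mathcal R}$, gives the joint limit of $(L_n,U_n)$. Equation (6) completes the proof. ∎

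## References

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* **28**.

Brugiapaglia, S., Dirksen, S., Jung, H. C. and Rauhut, H. (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* **53**. arXiv:2005.06994.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* **45**.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* **49**.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**.

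Eftekhari, H., Banerjee, M. and Ritov, Y. (2020). Design of $c$-optimal experiments for high dimensional linear models. arXiv:2010.12580. Journal version: *Bernoulli* **29** (2023) 652–668.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23**.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4**.

Jang, K., Zhang, C. and Jun, K.-S. (2022). PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. arXiv:2210.15345.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Ann. Statist.* **46**.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**.

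Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* **132**.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lee, J. and Ma, C. (2024). Off-policy estimation with adaptively collected data: The power of online learning. *Adv. Neural Inf. Process. Syst.* **37**.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. Preprint.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16**.

Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: Improved locally efficient covariate adjustment in randomized experiments and survival analysis. *Int. J. Biostat.* **4**.

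van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42**.

Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the lasso under weaker tail assumptions. arXiv:2608.04800.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B* **76**.
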